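# The Radius of Convergence of the Cyclic Barzilai-Borwein Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cyclic Barzilai-Borwein (CBB) method keeps each BB stepsize for $m$ iterations. Without a line search, it is known to converge linearly from some neighborhood of a minimizer where the Hessian is positive definite and Lipschitz continuous. We determine the worst-case size of this neighborhood. Suppose that the Hessian at the minimizer has eigenvalues in $[\mu,L]$, that $\kappa=L/\mu\ge2$, and that $M$ is a Lipschitz constant for the Hessian. We prove that CBB converges from any two distinct starting points within a distance of order $(\mu/M)\kappa^{3/2-2m}$ of the minimizer. The radius grows to order $(\mu/M)\kappa^{2-2m}$ if the two points differ by a gradient step. On these balls the convergence is R-linear with factor $(\kappa-1)/(\kappa+1)$, and the prefactors are of order $\kappa^m$ and $\kappa^{m-1/2}$, respectively. The implied constants depend only on $m$. Examples in at most four variables show that the factor and all four exponents are optimal for every $m$. For $m\ge2$, the examples that limit the radius are strongly convex functions on which CBB falls into a periodic orbit.

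**Key words:** unconstrained optimization, Barzilai-Borwein method, radius of convergence, Lyapunov function, periodic orbit.

**AMS(MOS) subject classifications.** 90C30, 65K05.

## 1 Introduction

This paper concerns the local behavior of the cyclic Barzilai-Borwein (CBB) method for the problem

$$\min f(x),\quad x\in\mathbb R^n. \tag{1.1}$$

Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. Given a cycle length $m\ge1$ and starting points $x_0\ne x_1$, the method computes, for $k\ge1$,

$$x_{k+1}=x_k-\alpha_kg_k,\qquad \alpha_k=\frac{s_{\nu(k)}^{\mathsf T}s_{\nu(k)}}{s_{\nu(k)}^{\mathsf T}y_{\nu(k)}},\qquad \nu(k)=m\lfloor (k-1)/m\rfloor. \tag{1.2}$$

The case $m=1$ is the BB method of Barzilai and Borwein [2].

Most of the theory deals with strictly convex quadratics. There, convergence of BB was proved by Raydan [12] and R-linear convergence by Dai and Liao [5]. Friedlander *et al.* [6] treated stepsizes with bounded delays, which include (1.2). Li and Sun [8] obtained the convergence factor $1-1/\kappa$ for BB, where $\kappa$ is the condition number, and Li and Huang [9] extended it to delayed stepsizes. Recently, Yang and Yuan [15] showed that the worst asymptotic factor of BB is

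$$\theta=\frac{\kappa-1}{\kappa+1}.$$

Li, Jiang, and Hong [7] showed that BB fails to be superlinear on open sets of quadratic problems when $n\ge4$.

For a general function, Dai, Hager, Schittkowski, and Zhang [4] proved the following local result. If the Hessian is Lipschitz continuous near a minimizer $x^*$ and positive definite at $x^*$, then there are positive constants $\delta$, $\gamma$, and $c<1$ such that

$$\|x_k-x^*\|\le\gamma c^k\|x_1-x^*\| \tag{1.3}$$

whenever $x_0$ and $x_1$ lie within $\delta$ of $x^*$. Their proof, following a suggestion of Liu and Dai [10], compares a long block of iterates with the iterates for the quadratic Taylor approximation. Azmi and Kunisch [1] make a similar comparison for BB in Hilbert space. For $m=1$, Yang and Yuan [15] show that every $c\in(\theta,1)$ is a local convergence factor, and they need only strict differentiability of the gradient at $x^*$.

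In these arguments the radius $\delta$ must be small enough for the comparison to survive the whole block. To our knowledge, its dependence on $\kappa$ has not been determined, even for $m=1$. Some restriction on the starting points is necessary, since Burdakov, Dai, and Huang [3] found a strongly convex function on which BB does not converge.

We determine all three quantities in (1.3). Let the eigenvalues of $\nabla^2f(x^*)$ lie in $[\mu,L]$, let $\kappa=L/\mu$, and let $M$ be a Lipschitz constant for the Hessian. In Section 2 we prove that

$$\|x_k-x^*\|\le C_0\,\kappa^m\,\theta^{k-1}\|x_1-x^*\|\qquad\text{with}\qquad \delta=c_0\,\frac{\mu}{M}\,\kappa^{3/2-2m}. \tag{1.4}$$

The constants $c_0$ and $C_0$ depend only on $m$ and on a lower bound $\kappa_0>1$ for $\kappa$. If $x_1-x_0$ is parallel to $g_0$, the radius is larger by the factor $\sqrt\kappa$. The Lipschitz condition is needed only on a ball, and Theorem 1 states how the size of that ball enters.

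The radius comes from a Lyapunov function of two consecutive iterates, whose decrease in each cycle outweighs the nonlinear error made in that cycle. To reach the factor $\theta$ itself, we combine this function with the endpoint inequality of [15, Lemma 3]; see also [16].

In Section 3 we show that the estimates are sharp. For each $m$ and all large $\kappa$, convergence can fail when either radius is enlarged by a factor depending only on $m$. Section 4 discusses the results and their limits.

## 2 Local linear convergence with an explicit radius

Let $\|\cdot\|$ be the Euclidean norm and $B_\rho(x)$ the closed ball with center $x$ and radius $\rho\in(0,\infty]$. We assume that $f$ is twice continuously differentiable on $B_\rho(x^*)$, that $\nabla f(x^*)=0$, and that $H=\nabla^2f(x^*)$ satisfies

$$\mu I\preceq H\preceq LI,\qquad \|\nabla^2f(x)-H\|\le M\|x-x^*\|\quad\text{for } x\in B_\rho(x^*), \tag{2.1}$$

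where $\mu,M>0$ and $\kappa=L/\mu\ge\kappa_0>1$. The hypotheses of [4] imply (2.1) for suitable constants.

For $j\ge0$, *cycle $j$* consists of the indices $k=jm+1,\dots,jm+m$. Its stepsize is determined by $x_{jm}$ and $x_{jm+1}$. If $s_{jm}=0$, then cycle $j$ is not carried out, and we continue the sequence as a constant.

We first normalize the problem. Replacing $f(x)$ by $M^2\mu^{-3}f(x^*+\mu x/M)$ only translates and rescales the iterates. After an orthogonal change of variables, we may therefore assume that

$$x^*=0,\qquad \mu=M=1,\qquad H=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\quad 1\le\lambda_i\le\kappa.$$

By (2.1), the remainder $N(x)=\nabla f(x)-Hx$ satisfies

$$N(0)=0,\qquad \|N(x)-N(w)\|\le\max\{\|x\|,\|w\|\}\,\|x-w\| \tag{2.2}$$

on $B_\rho(0)$. Composing $N$ with the projection onto this ball extends it to $\mathbb R^n$ and preserves (2.2). We analyze (1.2) for the extended map $g(x)=Hx+N(x)$, without using that it is a gradient. At the end we check that the iterates stay in the ball.

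In this section $C$ denotes a generic constant depending only on $m$ and $\kappa_0$. The number $\varepsilon>0$ is chosen sufficiently small in terms of $m$ and $\kappa_0$, and $C$ never depends on it. We write $R(v)=v^{\mathsf T}Hv/v^{\mathsf T}v$ and define

$$\|x\|_*=\|H^{1/2-m}x\|,\qquad E(w,x)=\Big(\|x\|_*^2+\tfrac23\|x-w\|_*^2\Big)^{1/2},\qquad E_j=E(x_{jm},x_{jm+1}).$$

Then $\|x\|_*\le\|x\|$, and $E$ is a norm on pairs of vectors.

Suppose that $E(w,x)\le\varepsilon\kappa^{2-2m}$, and let $z$ be any of $w$, $x$, and $x-w$. Then $\|z\|_*\le3E(w,x)$ and $\|H^{-1}z\|\le\kappa^{2m-2}\|z\|_*$. By the Cauchy-Schwarz inequality,

$$\|H^{-1}z\|\le3\varepsilon,\qquad \|N(z)\|\le\|z\|^2\le\|H^{-1}z\|\,\|Hz\|\le3\varepsilon\|Hz\|. \tag{2.3}$$

In particular, $g(z)=0$ implies $z=0$.

The decrease of $E_j$ rests on a scalar inequality. Put

$$\psi_1(t)=(1-t)^2+\tfrac23t^2,\qquad \psi(t)=(1-t)^{2m-2}\psi_1(t),\qquad \chi(t)=\min\{t-1,4\}.$$

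**Lemma 1.** *There is $d\in(0,1]$, depending only on $m$, with the following property. Let $t>0$, let $x=w+s$ with $w,s\in\mathbb R$, and put $W=2(t-1)s^2+\frac54\chi(t)t^2w^2$. Then*

$$(1-\psi(t))x^2+\tfrac23s^2+t^{2m-1}W\ \ge\ d\left[tx^2+s^2+t^{2m-1}(x^2+s^2+t^2w^2)\right]. \tag{2.4}$$

**Proof.** Denote the left side by $Q$. We consider three ranges of $t$.

Let $t\le1$. Then $\psi\le\psi_1$ and $W\le0$, so

$$Q\ge ax^2+bs^2-\tfrac54t^3(1-t)w^2,$$

where $a=t(6-5t)/3\ge t/3$ and $b=\frac23-2t(1-t)\ge\frac16$. The identities

$$a-4t^3(1-t)=4t\left(t-\tfrac56\right)^2\left(t+\tfrac23\right)+\tfrac{4}{27}t,\qquad b-\tfrac12t^2=\tfrac16(2-3t)^2$$

give $t^3(1-t)(a^{-1}+b^{-1})\le\frac14+2t(1-t)\le\frac34$. Since $w^2\le(a^{-1}+b^{-1})(ax^2+bs^2)$, we obtain $Q\ge(ax^2+bs^2)/16$. The bracket in (2.4) is at most $4(tx^2+s^2)$ in this range, so (2.4) follows.

Let $1\le t\le11/10$. Then $W\ge0$ and $\psi\le\psi_1\le5/6$. Hence $Q\ge x^2/6+2s^2/3$, which implies (2.4).

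Let $t\ge11/10$. We first observe that

$$\psi-1\le t^{2m-2}\max\{\psi_1-1,0\}. \tag{2.5}$$

If $m=1$ or $t\le2$, this follows from $\psi\le\psi_1$. Otherwise $(2t-1)\psi_1\ge t^2$, and so $\psi\le t^{2m-2}(1-1/t)^2\psi_1\le t^{2m-2}(\psi_1-1)$.

Now $\psi_1-1=\frac53t(t-\frac65)$. For $t>6/5$, the Cauchy-Schwarz inequality gives

$$(\psi_1-1)x^2\le\Gamma\,tW,\qquad \Gamma=\left(t-\tfrac65\right)\left(\frac{5}{6(t-1)}+\frac{4}{3\chi(t)t^2}\right).$$

If $t\ge5$, then $\Gamma\le\frac56+\frac1{3t}\le\frac9{10}$. If $t\le5$, put $z=4/(5t^2)$. Since $t^2\ge4(t-1)$,

$$\Gamma=\frac56\left(1-\frac1{5(t-1)}\right)(1+2z)\le\frac56(1-z)(1+2z)\le\frac{15}{16}.$$

With (2.5), this shows that $Q\ge t^{2m-1}W/16$ for all $t\ge11/10$. In this range $W\ge(s^2+t^2w^2)/8$ and $x^2\le2(s^2+t^2w^2)$, and (2.4) follows. □

The next lemma compares $m$ steps of a fixed size with the same steps on the quadratic model. Components of vectors are written as superscripts.

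**Lemma 2.** *Let $1/(2\kappa)\le\alpha\le2$, $z_0=x$, and $z_{l+1}=z_l-\alpha g(z_l)$. Suppose that $A=(3\alpha\kappa)^{m-1}\|x\|\le\kappa$. Then $\|z_l\|\le A$ for $0\le l<m$, and*

$$E(z_{m-1},z_m)\le\hat E+C\alpha A^2,\qquad\text{where}\quad \hat E^2=\sum_{i=1}^n\lambda_i^{1-2m}\psi(\alpha\lambda_i)(x^{(i)})^2. \tag{2.6}$$

**Proof.** We have $\|I-\alpha H\|\le2\alpha\kappa$. Hence $\|z_l\|\le\kappa$ implies $\|z_{l+1}\|\le3\alpha\kappa\|z_l\|$, by (2.2). Since $3\alpha\kappa\ge1$, the first assertion follows by induction.

Put $\hat z_l=(I-\alpha H)^lx$. Then $E(\hat z_{m-1},\hat z_m)=\hat E$, and for $l\le m$,

$$z_l-\hat z_l=-\alpha\sum_{i=0}^{l-1}(I-\alpha H)^{l-1-i}N(z_i).$$

Since $|1-\alpha\lambda|\le2\lambda$ for $\lambda\ge1$, we have $\|(I-\alpha H)^pv\|_*\le2^p\|v\|$ for $0\le p\le m-1$. Thus $\|z_l-\hat z_l\|_*\le C\alpha A^2$, and the triangle inequality for $E$ gives (2.6). □

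We can now estimate the effect of one CBB cycle.

**Lemma 3.** *Suppose that $s_{jm}$ is a nonzero vector parallel to $g_{jm}\ne0$, and that $E_j\le\varepsilon\kappa^{2-2m}$. Then the stepsize $\alpha$ of cycle $j$ is well defined, and*

$$|1/\alpha-R(g_{jm})|\le18\varepsilon R(g_{jm}),\qquad 1/(2\kappa)\le\alpha\le2. \tag{2.7}$$

*Moreover, with*

$$D_j=\alpha\|H^{1/2}x_{jm+1}\|_*^2+\|s_{jm}\|_*^2+\alpha^{2m-1}\|x_{jm+1}\|^2,$$

*we have, for all $k$ in cycle $j$,*

$$E_{j+1}\le E_j-\frac{d\,D_j}{4E_j},\qquad \alpha\|x_k\|^2\le C\kappa^{2m-2}D_j. \tag{2.8}$$

**Proof.** Write $w=x_{jm}$, $x=x_{jm+1}$, $s=x-w$, and $R=R(s)=R(g(w))$. Let $P$ be the spectral projection of $H$ for the eigenvalues that are at most $2R$. By Markov's inequality, $\|Pv\|^2\ge\frac12\|v\|^2$ for $v=s$ and $v=g(w)$. Since $\|g(w)-Hw\|\le3\varepsilon\|Hw\|$, we also have $\|Hw\|\le2\|PHw\|$. By (2.3),

$$\|s\|\le2\sqrt2R\|H^{-1}s\|\le9\varepsilon R,\qquad \|w\|^2\le3\varepsilon\|Hw\|\le24\varepsilon R^2\|H^{-1}w\|\le(9\varepsilon R)^2.$$

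Thus $\max\{\|w\|,\|x\|\}\le18\varepsilon R$. Since $y_{jm}=Hs+N(x)-N(w)$ and $1\le R\le\kappa$, (2.2) gives (2.7).

Let $W_i$ be the quantity $W$ of Lemma 1 for $t=\alpha\lambda_i$ and the components $w^{(i)}$, $s^{(i)}$. By (2.7),

$$s^{\mathsf T}(\alpha H-I)s=(\alpha R-1)\|s\|^2\le C\varepsilon\|s\|^2.$$

Since $\chi(t)\le t-1$, we also have $g(w)^{\mathsf T}\chi(\alpha H)g(w)\le C\varepsilon\|g(w)\|^2$. As $|\chi|\le4$, replacing $g(w)$ by $Hw$ changes the left side by at most $C\varepsilon\|Hw\|^2$. Therefore

$$\sum_iW_i\le C\varepsilon\left(\|s\|^2+\|\alpha Hw\|^2\right). \tag{2.9}$$

Multiply (2.4) for the $i$-th components by $\lambda_i^{1-2m}$ and sum over $i$. With $\hat E$ as in (2.6), this gives

$$E_j^2-\hat E^2+\alpha^{2m-1}\sum_iW_i\ \ge\ d\,D_j+d\,\alpha^{2m-1}\left(\|s\|^2+\|\alpha Hw\|^2\right).$$

For small $\varepsilon$, (2.9) now yields $\hat E^2\le E_j^2-dD_j$. In particular $D_j\le E_j^2/d$.

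The number $A$ of Lemma 2 satisfies

$$\alpha A^2=(3\kappa)^{2m-2}\alpha^{2m-1}\|x\|^2\le C\kappa^{2m-2}D_j.$$

Hence $A^2\le C\kappa^{2m-1}E_j^2\le C\varepsilon^2\kappa^{3-2m}\le\kappa^2$, and Lemma 2 applies. It gives the second inequality in (2.8), and also

$$E_{j+1}\le\sqrt{E_j^2-dD_j}+C\kappa^{2m-2}D_j\le E_j-\left(\frac d2-C\varepsilon\right)\frac{D_j}{E_j}.$$

This proves the first inequality for small $\varepsilon$. □

Suppose now that

$$s_0\ne0\ \text{ is a multiple of } g_0,\qquad E_0\le\varepsilon\kappa^{2-2m}. \tag{2.10}$$

By induction, Lemma 3 applies to every cycle that is carried out. If the method stops, then by (2.3) it stops at $0$. Put $\omega_j=\kappa^{2m-2}D_j/E_j$. Summing (2.8) gives

$$\sum_j\omega_j\le4\varepsilon/d. \tag{2.11}$$

For $k$ in cycle $j$ we have $\frac12\alpha_kE_j^2\le D_j\le E_j^2/d$. Together with (2.7) and (2.8), this implies

$$\|x_k\|\le C\kappa^{m-1/2}E_j,\qquad \alpha_k\|x_k\|^2\le C\omega_jE_j,\qquad \alpha_k\|x_k\|\le C\omega_j. \tag{2.12}$$

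It also gives $E_{j+1}\le(1-d/(16\kappa))E_j$, so convergence under (2.10) is established.

The next two lemmas improve the factor to $\theta$. The first is a perturbed form, for bands of eigenvalues, of the induction over spectral components used in [1, 5, 8, 12].

**Lemma 4.** *Let $z_{k+1}=(I-\alpha_kH)z_k+r_k$ and $\pi_k>0$ for $1\le k<K$, and put $\Pi_k=\pi_1\cdots\pi_{k-1}$. Let $0=P_0\preceq P_1\preceq\dots\preceq P_p$ be spectral projections of $H$, and let $A\ge1$. Assume, for $1\le l\le p$ and $1\le k<K$, that*

(a) *$\|(I-\alpha_kH)P_l\|\le A\pi_k$;*

(b) *if $k>m$ and $\|(I-\alpha_kH)P_l\|>\pi_k$, then $\|z_{\nu(k)}\|\le A\|P_{l-1}z_{\nu(k)}\|$.*

*Then, with $C'$ depending only on $A$, $p$, and $m$,*

$$\max_{1\le k\le K}\frac{\|P_pz_k\|}{\Pi_k}\le C'F,\qquad F=\|P_pz_1\|+\sum_{k=1}^{K-1}\frac{\|r_k\|}{\Pi_{k+1}}.$$

**Proof.** Let $b_l=\max_k\|P_lz_k\|/\Pi_k$, so that $b_0=0$. Fix $l\ge1$, and put $u_k=\|P_lz_k\|/\Pi_k$ and $a_k=\|(I-\alpha_kH)P_l\|/\pi_k\le A$. Then

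$$u_{k+1}\le a_ku_k+\|r_k\|/\Pi_{k+1}.$$

Given $k$, let $i<k$ be the last index with $a_i>1$. If there is none, or if $i\le m$, we iterate this inequality from the index $1$ and obtain $u_k\le A^mF$. Otherwise we iterate it from $\nu(i)$. At most $m+1$ of the factors then exceed $1$, and $u_{\nu(i)}\le Ab_{l-1}$ by (b). Hence $b_l\le A^{m+1}(Ab_{l-1}+F)$, and induction on $l$ completes the proof. □

**Lemma 5.** *If (2.10) holds, then $\|x_k\|\le C\kappa^{m-1/2}\theta^{k-1}E_0$ for all $k\ge1$.*

**Proof.** Fix a cycle $J\ge1$ that is carried out, and let $K=Jm+1$. By (2.12), and since $\theta$ is bounded away from zero, it suffices to prove that $E_J\le C\theta^{Jm}E_0$.

The number $\eta=\theta^{\kappa+1}<1$ increases with $\kappa$, so $\eta\ge\eta_0>0$, where $\eta_0$ depends only on $\kappa_0$. Define

$$\tau_k=\max\{\kappa\alpha_k-1,\eta\},\qquad \sigma_k=(\eta/\tau_k)^{1/\kappa},\qquad T_k=\prod_{i=1}^{k-1}\tau_i,\qquad \Sigma_k=\prod_{i=1}^{k-1}\sigma_i.$$

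For some $\sigma_0>0$ depending only on $\kappa_0$, we have

$$1-\alpha_k\le\sigma_k\le1,\qquad \sigma_k\ge(\eta_0/(2\kappa))^{1/\kappa}\ge\sigma_0. \tag{2.13}$$

Only the first inequality needs comment. It is trivial if $\alpha_k\ge1$ or $\tau_k=\eta$. Otherwise it reads $(1-\alpha_k)^\kappa(\kappa\alpha_k-1)\le\theta^{\kappa+1}$. This is the endpoint inequality of [15], and it follows from the weighted arithmetic-geometric mean inequality.

We shall prove the two estimates

$$E_J\le C\kappa^{m+1/2}T_KE_0,\qquad E_J\le C\Sigma_KE_0. \tag{2.14}$$

Raise them to the powers $1/(\kappa+1)$ and $\kappa/(\kappa+1)$ and multiply. Since $T_K\Sigma_K^\kappa=\theta^{(\kappa+1)Jm}$ and $\kappa^{1/(\kappa+1)}\le2$, the result is $E_J\le C\theta^{Jm}E_0$.

*The first estimate.* We apply Lemma 4 with $z_k=g_k$, $r_k=N(x_{k+1})-N(x_k)$, and $\pi_k=\tau_k$. Let $p=\lceil8/\eta_0\rceil$, and let $P_l$ be the projection for the eigenvalues greater than $\ell_l=\kappa(1-l/p)$. Then $P_0=0$ and $P_p=I$. Condition (a) holds because $\|I-\alpha_kH\|\le\tau_k/\eta$.

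Suppose that $\|(I-\alpha_kH)P_l\|>\tau_k$. Then $1-\alpha_k\lambda>\tau_k$ for some eigenvalue $\lambda>\ell_l$. Hence $\tau_k<1$, so $\alpha_k<2/\kappa$ and $1/\alpha_k>\ell_l+\eta\kappa/2$. With $v=g_{\nu(k)}$, (2.7) gives

$$\ell_{l-1}+\frac{\eta\kappa}8\le\ell_l+\frac{\eta\kappa}4\le R(v)\le\ell_{l-1}+\kappa\frac{\|P_{l-1}v\|^2}{\|v\|^2}.$$

Thus $\|v\|^2\le(8/\eta_0)\|P_{l-1}v\|^2$, which is (b).

Let $G=\max_{1\le k\le K}\|g_k\|/T_k$. By (2.2), $\|r_k\|\le(\|x_k\|+\|x_{k+1}\|)\alpha_k\|g_k\|$. Also $\alpha_k/\tau_k\le(1+1/\eta)/\kappa$ and $1/\kappa\le2\alpha_k$. Using (2.11) and (2.12), we find

$$\sum_{k=1}^{K-1}\frac{\|r_k\|}{T_{k+1}}\le\frac{CG}{\kappa}\sum_{k=1}^K\|x_k\|\le CG\sum_{k=1}^K\alpha_k\|x_k\|\le C\varepsilon G.$$

Lemma 4 gives $G\le C(\|g_1\|+\varepsilon G)$, so $G\le C\|g_1\|$ for small $\varepsilon$. By (2.3),

$$\|g_1\|\le2\|Hx_1\|\le2\kappa^{m+1/2}E_0,\qquad E_J\le C(\|g_{K-1}\|+\|g_K\|)\le CGT_K.$$

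This proves the first estimate in (2.14).

*The second estimate.* By (2.13), we can fix $\Lambda\ge8m/d$, depending only on $m$ and $\kappa_0$, such that $1-\sigma_k\le d/(8m)$ whenever $\kappa>\Lambda$. Since also $1-\sigma_k\le\alpha_k$,

$$m(1-\sigma_k)\le\frac d8\min\{\alpha_k\Lambda,1\}\qquad\text{if }\kappa>\Lambda. \tag{2.15}$$

We apply Lemma 4 with $z_k=x_k$, $r_k=-\alpha_kN(x_k)$, and $\pi_k=\sigma_k$. Let $h=(1+\sigma_0)^{1/3}$, let $p$ be the least integer with $h^p>\Lambda$, and let $P_l$ be the projection for the eigenvalues smaller than $h^l$. Condition (a) holds because $\|(I-\alpha_kH)P_l\|\le2h^p$ and $\sigma_k\ge\sigma_0$.

Suppose that $\|(I-\alpha_kH)P_l\|>\sigma_k$. By (2.13), we must have $\alpha_k\lambda-1>\sigma_0$ for some eigenvalue $\lambda<h^l$. Hence $1/\alpha_k<h^{l-3}$. With $w=x_{\nu(k)}$, (2.7) gives $R(g(w))\le h^{l-2}$ for small $\varepsilon$. Markov's inequality then yields $\|P_{l-1}g(w)\|^2\ge(1-1/h)\|g(w)\|^2$. By (2.3),

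$$\|w\|\le\|Hw\|\le C\|P_{l-1}Hw\|\le Ch^p\|P_{l-1}w\|,$$

which is (b).

Let $P=P_p$ and $U=\max_{0\le j\le J}E_j/\Sigma_{jm+1}$. We have $\|Px_1\|\le h^{pm}E_0$. By (2.11)–(2.13),

$$\sum_{k=1}^{K-1}\frac{\|r_k\|}{\Sigma_{k+1}}\le C\sum_{j=0}^{J-1}\frac{\omega_jE_j}{\Sigma_{jm+1}}\le C\varepsilon U.$$

Lemma 4 therefore gives

$$\|Px_k\|\le C(E_0+\varepsilon U)\Sigma_k,\qquad 1\le k\le K. \tag{2.16}$$

We claim that $U\le C(E_0+\varepsilon U)$. If $\kappa\le\Lambda$, then $P=I$ and the claim follows from (2.16). If $\kappa>\Lambda$, take $j<J$ and put $k=jm+1$. There are two possibilities.

If $\|Px_k\|\ge E_j/2$, then (2.13) and (2.16) give

$$E_{j+1}\le E_j\le C(E_0+\varepsilon U)\Sigma_{k+m}.$$

Otherwise $\|Px_k\|_*<E_j/2$, and

$$D_j\ge\alpha_k\Lambda\|(I-P)x_k\|_*^2+\|s_{jm}\|_*^2\ge\tfrac12\min\{\alpha_k\Lambda,1\}E_j^2.$$

In this case (2.8) and (2.15) give $E_{j+1}\le(1-m(1-\sigma_k))E_j\le\sigma_k^mE_j$. Hence the ratio $E_j/\Sigma_{jm+1}$ does not increase from $j$ to $j+1$.

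The claim follows by induction on $j$. For small $\varepsilon$ it gives $U\le CE_0$, which completes the proof of (2.14). □

We state the main result in the original variables.

**Theorem 1.** *For each $m\ge1$ and $\kappa_0>1$ there are positive constants $c_0$ and $C_0$, depending only on $m$ and $\kappa_0$, with the following property. Let $\nabla f(x^*)=0$, let (2.1) hold with $\kappa=L/\mu\ge\kappa_0$, and put*

$$\theta=\frac{\kappa-1}{\kappa+1},\qquad \delta=c_0\min\left\{\frac\mu M\,\kappa^{3/2-2m},\ \rho\,\kappa^{-m}\right\}.$$

(i) *For any distinct $x_0,x_1\in B_\delta(x^*)$, the CBB iterates are well defined, and for $k\ge1$,*

$$\|x_k-x^*\|\le C_0\,\kappa^m\,\theta^{k-1}\|x_1-x^*\|.$$

(ii) *For any distinct $x_0,x_1\in B_{\sqrt\kappa\,\delta}(x^*)$ such that $x_1-x_0$ is a multiple of $g_0$, the CBB iterates are well defined, and for $k\ge1$,*

$$\|x_k-x^*\|\le C_0\,\kappa^{m-1/2}\,\theta^{k-1}\max\{\|x_0-x^*\|,\|x_1-x^*\|\}.$$

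**Proof.** We use the normalized variables and the extended map $g$. In case (ii),

$$E_0\le2\max\{\|x_0\|,\|x_1\|\}\le2c_0\kappa^{2-2m}.$$

Thus (2.10) holds if $c_0\le\varepsilon/2$, and Lemma 5 gives the estimate.

In case (i), we have $\|x_0\|,\|x_1\|\le c_0$, so $1-c_0\le1/\alpha_1\le\kappa+c_0$ by (2.2). For small $c_0$, Lemma 2 applies to cycle $0$ with $A\le(6\kappa)^{m-1}\|x_1\|\le\kappa$. This proves the estimate for $k\le m$. Since $\psi(\alpha_1\lambda)\le C\lambda^{2m}$ for $\lambda\ge1$, (2.6) gives

$$E_1\le C\kappa^{1/2}\|x_1\|+C\kappa^{2m-2}\|x_1\|^2\le C\kappa^{1/2}\|x_1\|\le Cc_0\kappa^{2-2m}.$$

Choose $c_0$ so that the last bound is at most $\varepsilon\kappa^{2-2m}$. If $s_m=0$, then $g_m=0$, and $x_m=0$ by (2.3). Otherwise the shifted sequence $x_m,x_{m+1},\dots$ is a CBB sequence satisfying (2.10). Lemma 5 then gives the estimate for $k>m$.

In both cases the estimate shows that $\|x_k\|\le C_0c_0\rho$. We decrease $c_0$ so that $c_0\le1$ and $C_0c_0\le1$. All the iterates then lie in $B_\rho(0)$, where $g=\nabla f$, so they are the iterates for $f$. □

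## 3 Sharpness of the estimates

We now show that the factor $\theta$ and the exponents of $\kappa$ in Theorem 1, with $\rho=\infty$, cannot be improved. The coordinate vectors are denoted by $e_i$.

### 3.1. The factor and the prefactors

Let $f(x)=\frac12x^{\mathsf T}Hx$ with $H=\operatorname{diag}(1,\kappa)$. The iteration is homogeneous, so the following starting points can be scaled into any ball about $0$.

If $g_0=(1,1)^{\mathsf T}$ and $x_1=x_0-2g_0/(\kappa+1)$, then every stepsize equals $2/(\kappa+1)$ and $\|x_k\|=\theta^{k-1}\|x_1\|$. This orbit is well known for BB [8, 15], and it is the same for every $m$. Hence $\theta$ cannot be decreased in (i) or (ii).

If $x_1=e_2$ and $x_0=e_1+e_2$, then $\alpha_1=1$ and $\|x_{m+1}\|=(\kappa-1)^m$. Hence the prefactor in (i) has the correct order.

If $x_0=(1,\kappa^{-3/2})^{\mathsf T}$ and $x_1=x_0-g_0$, then $\alpha_1=(\kappa+1)/(2\kappa)$ and $\|x_{m+1}\|=2^{-m}(\kappa-1)^{m+1}\kappa^{-3/2}$. Hence the prefactor in (ii) has the correct order as well.

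### 3.2. The radius

The examples for the radius are based on the following mechanism. A cycle of long steps can magnify an error of size $r$ to size $\kappa^{m-1/2}r$. At that point the nonlinear part of the gradient can have size $M\kappa^{2m-1}r^2$. One step with stepsize $1/L$ turns it into a new error, which is as large as $r$ when $r$ is of order $(\mu/M)\kappa^{2-2m}$. A similar interplay of transient growth and nonlinear feedback is familiar in hydrodynamic stability [14]. As in Powell's counterexamples for the conjugate gradient method [11], we prescribe iterates and gradients first and then fit a function to them.

**Theorem 2.** *For each $m\ge1$ there are constants $C_1$ and $\kappa_1$, depending only on $m$, with the following property. Let $\mu,M>0$ and $\kappa\ge\kappa_1$. Let $n=2$ if $m=1$, and $n=4$ if $m\ge2$. There is $f\in C^\infty(\mathbb R^n)$ such that $\nabla f(0)=0$, the extreme eigenvalues of $\nabla^2f(0)$ are $\mu$ and $\kappa\mu$, and $\nabla^2f$ has Lipschitz constant at most $M$ on $\mathbb R^n$. For this function CBB is well defined, but does not converge to $0$, from each of the following:*

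(i) *a pair of distinct points of norm at most $C_1(\mu/M)\kappa^{3/2-2m}$;*

(ii) *a pair of distinct points $x_0$ and $x_1=x_0-\alpha_0g_0$, with $\alpha_0>0$, of norm at most $C_1(\mu/M)\kappa^{2-2m}$.*

*If $m\ge2$, then both sequences are eventually periodic, and $f$ is strongly convex, with*

$$\|\nabla^2f(x)-\nabla^2f(0)\|\le C_1\mu\kappa^{-1/2}\qquad\text{for all }x.$$

**Proof.** All limits and order symbols refer to $\kappa\to\infty$ with $m$ fixed. It suffices to construct $f$ with $\mu=1$, with third derivatives $O(\kappa^{2-2m})$, and with starting pairs of norm $O(\kappa^{-1/2})$ in (i) and $O(1)$ in (ii). Indeed, $\mu t^2f(x/t)$ has the iterates $tx_k$, and we can take $t$ to be a constant multiple of $(\mu/M)\kappa^{2-2m}$.

*Interpolation.* Fix a smooth function $\Phi$ that equals $1$ near $0$ and has compact support in the open unit ball. Given vectors $a_i$ and finitely many disjoint balls $B_{r_i}(p_i)$ not containing $0$, put

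$$f(x)=\tfrac12x^{\mathsf T}Hx+\sum_i\Phi\left(\frac{x-p_i}{r_i}\right)a_i^{\mathsf T}(x-p_i). \tag{3.1}$$

Then $\nabla f(p_i)=Hp_i+a_i$, and $\nabla f(x)=Hx$ outside the balls. Moreover, uniformly on $\mathbb R^n$,

$$\|\nabla^2f-H\|=O\left(\max_i\|a_i\|/r_i\right),\qquad \|\nabla^3f\|=O\left(\max_i\|a_i\|/r_i^2\right). \tag{3.2}$$

We call the $p_i$ exceptional points. In the sequences below, the gradient is $Hx$ at every point that is not declared exceptional.

*The case $m=1$.* Let $H=\operatorname{diag}(1,\kappa)$, $x_1=\kappa^{-1/2}e_2$, and $x_0=x_1+\kappa^{-1/2}e_1$. Then $\alpha_1=1$ and $x_2=(1-\kappa)x_1$. Declare $x_2$ exceptional, with gradient $Hx_2-\kappa e_1$. Since $s_1$ is parallel to $e_2$, we get $\alpha_2=1/\kappa$ and $x_3=e_1$. Declare $e_1$ exceptional, with gradient $0$, so that the method stops there.

For large $\kappa$, the balls of radius $\|x_2\|/2$ about $x_2$ and of radius $1/2$ about $e_1$ are disjoint and exclude $0$, $x_0$, $x_1$, and $2e_1$. By (3.2), the third derivatives are $O(1)$. This proves (i), and the starting pair $2e_1$, $e_1$ proves (ii).

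For the rest of the proof, let $m\ge2$ and $H=\operatorname{diag}(1,1,3,\kappa)$. We construct a periodic CBB sequence $z_k=(u_k,v_k)$, with $u_k\in\mathbb R^3$ and $v_k\in\mathbb R$, and then a sequence that enters it. Let $H_0=\operatorname{diag}(1,1,3)$.

*Four cycles of long steps.* Take

$$z_0=(1,0,\tfrac13,0)^{\mathsf T},\qquad z_1=(I-H/\kappa)z_0,\qquad \xi=2^{1/2-m}\kappa^{1/2-2m}.$$

Run cycles $0$ to $3$, declaring $z_{m+1}$ exceptional with gradient $Hz_{m+1}+\xi e_4$. Since $z_{m+1}-z_m$ is orthogonal to $e_4$ and $m+1<2m$, the stepsize of cycle $j$ is $\beta_j=1/R(Hz_{jm})$ for $0\le j\le3$. Here

$$R(Hz_k)=\frac{u_k^{\mathsf T}H_0^3u_k+\kappa^3v_k^2}{\|H_0u_k\|^2+\kappa^2v_k^2}. \tag{3.3}$$

We have $v_k=0$ for $k\le m+1$ and $v_{m+2}=-\beta_1\xi$. Steps with stepsize $1/2$ multiply the first and third components by $1/2$ and $-1/2$. Thus (3.3) gives $\beta_0=1/2$ and $\beta_1\to1/2$. It follows that $\kappa^3v_{2m}^2=O(\kappa^{-2m})$, so $\beta_2\to1/2$ as well. Consequently

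$$H_0u_k\to2^{1-k}(1,0,(-1)^{k-1})^{\mathsf T}\quad(1\le k\le3m+1),$$

$$\kappa|v_k|\sim\xi(\kappa/2)^{k-m-1}\quad(m+2\le k\le3m+1).$$

By the choice of $\xi$, both $\kappa^3v_{3m}^2$ and $\|H_0u_{3m}\|^2$ tend to $2^{3-6m}$. Hence $R(Hz_{3m})\to3$ and $\beta_3\to1/3$.

Put $p=z_{4m+1}$ and $V=|v_{4m+1}|$. Then $V$ has exact order $\kappa^{m-1/2}$, all the earlier points have norm $O(V/\kappa)$, and

$$u_{4m}\to(b,0,0)^{\mathsf T},\qquad u_{4m+1}-u_{4m}\to(-b/3,0,0)^{\mathsf T},\qquad b=2^{-3m}(2/3)^{m-1}. \tag{3.4}$$

*Closing the orbit.* Let $q=((I-H_0/\kappa)^{2-m}u_0,\,0)$, so that $q\to z_0$ and $(I-H/\kappa)^{m-2}q=z_0$. For an angle $\varphi$, define

$$S=\begin{pmatrix}\cos\varphi&\sin\varphi&0&0\\ \sin\varphi&-\cos\varphi&0&0\\0&0&1&0\\0&0&0&-1\end{pmatrix}.$$

This matrix is orthogonal, commutes with $H$, and satisfies $S^2=I$. Declare $p$ exceptional, with gradient $\kappa(p-Sq)$. This vector has the same fourth component as $Hp$, and differs from $Hp$ by $O(\kappa)$.

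With $s=p-z_{4m}$, the corresponding difference of gradients is $\kappa s+\kappa[(I-H/\kappa)z_{4m}-Sq]$. Therefore cycle $4$ has stepsize exactly $1/\kappa$ provided that

$$s^{\mathsf T}\left[(I-H/\kappa)z_{4m}-Sq\right]=0. \tag{3.5}$$

The second component of $s$ and the fourth component of the bracket vanish. So (3.5) is an affine equation in $\cos\varphi$. By (3.4), its coefficients tend to those of $-\frac b3(b-\cos\varphi)=0$. For large $\kappa$ we can therefore choose $\varphi$ to satisfy (3.5), with $\cos\varphi\to b\in(0,1)$.

With this choice $z_{4m+2}=Sq$, and the remaining steps of cycle $4$ give $z_{5m}=Sz_0$ and $z_{5m+1}=Sz_1$. Declare $Sz_{m+1}$ and $Sp$ exceptional, with gradients equal to $S$ times those at $z_{m+1}$ and $p$. Then $z_{k+5m}=Sz_k$ for all $k\ge0$, and the sequence has period $10m$. The pair $z_0$, $z_1$ is the one required in (ii).

*Entering the orbit.* Define $\zeta$ by $(1-\kappa)^m\zeta=3v_{4m+1}$, so that $0<|\zeta|=O(\kappa^{-1/2})$. Take $x_1=\zeta e_4$ and $x_0=x_1+\zeta e_1$. Cycle $0$ has stepsize $1$ and ends at $x_{m+1}=3v_{4m+1}e_4$.

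Declare $x_{m+1}$ exceptional, with gradient $Hx_{m+1}-\kappa q$. Since $q$ is orthogonal to $e_4$, cycle $1$ has stepsize $1/\kappa$. Hence $x_{m+2}=q$, $x_{2m}=z_0$, and $x_{2m+1}=z_1$. It follows that $x_{k+2m}=z_k$ for all $k\ge0$. The pair $x_0$, $x_1$ is the one required in (i).

*Choice of the balls.* There are five exceptional points. The points $p$, $Sp$, and $x_{m+1}$ have fourth components $v_{4m+1}$, $-v_{4m+1}$, and $3v_{4m+1}$. Every other point of the two sequences has norm $O(V/\kappa)$. We use the radius $V/2$ at these three points.

For $z_{m+1}$ and $Sz_{m+1}$, consider the projections of all the points onto the first two coordinates. For $1\le k\le3m+1$, the projections of $z_k$ and $Sz_k$ have limiting length $2^{1-k}$. For every other point the limiting length is $1$ or is smaller than $2^{-3m}$. Thus only $z_{m+1}$ and $Sz_{m+1}$ give the length $2^{-m}$, and these two points stay apart because $b<1$. We use a small radius, independent of $\kappa$, at both of them.

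For large $\kappa$ the five balls are disjoint, exclude $0$, and contain no points of the two sequences except their centers. Hence both sequences are CBB sequences for the function (3.1). Finally, (3.2) gives

$$\|\nabla^3f\|=O(\xi+\kappa/V^2)=O(\kappa^{2-2m}),\qquad \|\nabla^2f-H\|=O(\xi+\kappa/V)=O(\kappa^{-1/2}).$$

The second bound makes $f$ strongly convex for large $\kappa$. □

## 4 Conclusion and discussion

Fix the cycle length $m$, and consider functions whose Hessian has Lipschitz constant $M$. For large $\kappa$, Theorems 1 and 2 give the following worst-case orders, uniformly over all dimensions $n\ge4$. (The examples extend to more variables by adding a quadratic.)

| Starting points | Radius | Prefactor | Factor |
|---|---|---|---|
| any distinct $x_0$, $x_1$ | $(\mu/M)\,\kappa^{3/2-2m}$ | $\kappa^m$ | $(\kappa-1)/(\kappa+1)$ |
| $x_1-x_0$ parallel to $g_0$ | $(\mu/M)\,\kappa^{2-2m}$ | $\kappa^{m-1/2}$ | $(\kappa-1)/(\kappa+1)$ |

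For the BB method with both starting points in the ball and joined by a gradient step, the radius is of order $\mu/M$ and does not depend on $\kappa$. This is the same order as the radius of convergence of Newton's method [13]. Each additional use of the stepsize lowers the exponent of $\kappa$ in the radius by two. The experiments on quadratics in [4] favor longer cycles for ill-conditioned problems. Our results show that, in the worst case, this is also the setting where a safeguard such as the line search of [4] is needed closest to the solution.

Several questions remain. We have not tracked how the constants depend on $m$. The example for $m=1$ in Theorem 2 is not convex, so the exponent $-1/2$ for arbitrary starting pairs might improve on strongly convex functions. Finally, Theorem 2 exhibits particular starting pairs, and we do not know the radius if a set of starting pairs of measure zero may be discarded.
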